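# A short proof of the MDL-COMP formula by matching second moments

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-COMP is a complexity measure for regression that remains meaningful when the parameters outnumber the observations. It is defined through the smallest redundancy in a family of codes induced by ridge estimators. The main theorem of Dwivedi, Singh, Yu and Wainwright (2023) evaluates it exactly for linear models. We give a short, self-contained proof of that theorem for every design matrix. Each ridge code is a product of centered Gaussians in one fixed basis, and one of these codes has the same coordinatewise second moments as the data. This identifies the optimal code and its redundancy without evaluating the redundancy of any other code. The proof uses no matrix inverse, trace, determinant or derivative, and does not separate the cases $d<n$ and $d>n$. The accompanying results on in-sample error, minimax codelength and kernel methods follow in a few lines each.

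## 1 Introduction

The minimum description length (MDL) principle judges a statistical model by how well it compresses data (Rissanen, 1986; Barron et al., 1998; Grünwald, 2007). For regular low-dimensional models, the resulting complexity is to first order proportional to the number of parameters. For a linear model with $d$ features and $n<d$ observations, that count says little, and the usual normalized maximum likelihood code does not exist.

Dwivedi et al. (2023) address this problem by attaching a code to each ridge penalty and selecting the code of least redundancy. Their main theorem expresses the resulting complexity, MDL-COMP, through the spectrum of the design and the coordinates of the true parameter. Their scaling laws for linear models rest on this formula. To prove it, they compute the redundancy of every code by matrix algebra, once for $d<n$ and again for $d>n$, and then minimize by calculus.

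**Our contributions:** We show that both the computation and the minimization can be skipped. The length of any ridge code is an affine function of the squared coordinates of the response in a fixed basis. To compare two codes, we may therefore replace the true distribution by any distribution under which these squares have the same means. One such distribution is itself a ridge code, and every distribution is its own best code. This proves the formula, together with an exact expression for the cost of a suboptimal penalty (Theorem 1).

The same description of the codes gives short proofs of three further theorems of Dwivedi et al. (Corollaries 2–4), one with a corrected constant. The formulas are theirs, and the tools are classical. Our contribution is the shorter argument.

**Organization:** Section 2 reviews the background and earlier work, and Section 3 defines the complexity. Section 4 states the results, and Section 5 compares the proofs. Appendix A discusses degenerate cases, and Appendix B contains the proofs. The proof of the main theorem is entirely in Appendix B.1.

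## 2 Background on codes and redundancy

### 2.1 Luckiness normalized maximum likelihood

A density $q$ on $\mathbb R^n$ is identified with a code that spends $\log(1/q(\mathbf y))$ nats on $\mathbf y$. Given a model $\{p_\theta\}$ and a non-negative luckiness function $p_{\rm luck}$, the luckiness normalized maximum likelihood (LNML) code has density proportional to $\max_\theta p_\theta(\mathbf y)p_{\rm luck}(\theta)$, provided this function is integrable.

When $\mathbf y$ has distribution $\mathbb P$ with density $p$, the redundancy of a code $\mathbb Q$ is
$$
\mathcal D_{\rm KL}(\mathbb P\,\|\,\mathbb Q)=\mathbb E_{\mathbb P}\log\frac{p(\mathbf y)}{q(\mathbf y)} .
$$
It is non-negative, and it vanishes only when $\mathbb P=\mathbb Q$. This consequence of $\log x\le x-1$ is the only fact from information theory that we use.

### 2.2 Known results

**Ridge codes:** The reduction of ridge regression to canonical coordinates goes back to Hoerl and Kennard (1970). So does the oracle penalty $\sigma^2/w_i^2$ below, which they derived for squared error. It is known that the LNML code with Gaussian luckiness is a Bayesian marginal likelihood, and hence Gaussian (Kakade et al., 2005; Grünwald, 2007). See Zhdanov and Kalnishkan (2013) for related identities, and Miyaguchi and Yamanishi (2018) for LNML as a method of selecting penalties.

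**Optimal Gaussian priors:** Karabatsos (2014) maximizes the marginal likelihood of generalized ridge regression in canonical coordinates. Xu and Liang (2010) compute the Kullback–Leibler risk of predictive densities under diagonal Gaussian priors. The closest result preceding Theorem 1 that we know is due to Mu et al. (2018, Proposition 7 of the arXiv version). For $\mathbf X^\top\mathbf X=n\mathbf I$, they use first-order conditions to show that one diagonal prior minimizes both the expected negative log marginal likelihood and the mean squared error.

**Moment matching:** Exchanging two distributions with equal second moments is the device in the textbook proof that Gaussians maximize entropy (Cover and Thomas, 2006, Chapter 8). Identity (4) below is an instance of the Pythagorean identity for exponential families (Csiszár, 1975).

Our proofs invoke none of these results.

## 3 Ridge-based codes and their complexity

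We recall the definitions of Dwivedi et al. (2023).

### 3.1 Linear models

Let $\mathbf X\in\mathbb R^{n\times d}$ have rank $r$, and set $m=\min\{n,d\}$. Fix an orthogonal matrix $\mathbf U$, with columns $u_1,\dots,u_d$, such that
$$
\mathbf X^\top\mathbf X=\mathbf U\operatorname{diag}(\rho_1,\dots,\rho_d)\mathbf U^\top,\qquad \rho_1\ge\dots\ge\rho_d\ge0 .
$$
Thus $\rho_i>0$ exactly when $i\le r$. The response has distribution $\mathbb P_{\theta_\star}=\mathcal N(\mathbf X\theta_\star,\sigma^2\mathbf I_n)$, and we write $\mathbf w=\mathbf U^\top\theta_\star$.

Let $\mathcal M$ be the set of penalties $\mathbf\Lambda=\mathbf U\operatorname{diag}(\lambda_1,\dots,\lambda_d)\mathbf U^\top$ with all $\lambda_i\ge0$. For $\mathbf\Lambda\in\mathcal M$, define
$$
g_{\mathbf\Lambda}(\mathbf y)=\frac1{(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac1{2\sigma^2}\min_{\theta\in\mathbb R^d}\big\{\|\mathbf y-\mathbf X\theta\|^2+\theta^\top\mathbf\Lambda\theta\big\}\Big).\tag{1}
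$$
A minimizer in (1) is a ridge estimator, denoted by $\widehat\theta_{\mathbf\Lambda}$. We call $\mathbf\Lambda$ *admissible* if $g_{\mathbf\Lambda}$ is integrable. In that case, the ridge code $\mathbb Q_{\mathbf\Lambda}$ is the distribution with density $q_{\mathbf\Lambda}\propto g_{\mathbf\Lambda}$.

The optimal redundancy per observation and the complexity are
$$
\mathcal R_{\rm opt}=\frac1n\min_{\mathbf\Lambda}\mathcal D_{\rm KL}(\mathbb P_{\theta_\star}\|\,\mathbb Q_{\mathbf\Lambda}),\qquad
\text{MDL-COMP}=\mathcal R_{\rm opt}+\frac1n\mathcal L(\mathbf\Lambda_{\rm opt}).\tag{2}
$$
Here the minimum is over admissible penalties, $\mathbf\Lambda_{\rm opt}$ attains it, and $\mathcal L(\mathbf\Lambda)=\frac12\sum_{\lambda_i>0}\log\lambda_i$ is the codelength charged for the penalty.

Two conventions are needed. First, Dwivedi et al. define $\mathcal R_{\rm opt}$ without the factor $1/n$ but state their theorem with it. We follow the theorem, and MDL-COMP in (2) is exactly theirs. Second, to cover $w_i=0$, we allow $\lambda_i=\infty$, meaning the constraint $u_i^\top\theta=0$. We read $\sigma^2/0=\infty$ and $\rho_i/\infty=0$.

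### 3.2 Kernel methods

Let $\mathcal K$ be a reproducing kernel with Hilbert space $\mathbb H$, and let $\mathbf K=(\mathcal K(x_i,x_j))_{i,j=1}^n$. For $f^\star\in\mathbb H$, let $\mathbb P_{f^\star}$ be Gaussian with mean $(f^\star(x_i))_{i=1}^n$ and covariance $\sigma^2\mathbf I_n$. For $\lambda>0$, the code $\widetilde{\mathbb Q}_\lambda$ is obtained by replacing the minimum in (1) with
$$
\min_{\beta\in\mathbb R^n}\big\{\|\mathbf y-\mathbf K\beta\|^2+\lambda\beta^\top\mathbf K\beta\big\}.\tag{3}
$$
The kernel complexity is $\text{MDL-COMP}_{\mathbf K}=\frac1n\inf_{\lambda>0}\mathcal D_{\rm KL}(\mathbb P_{f^\star}\|\,\widetilde{\mathbb Q}_\lambda)$.

## 4 Main results

We begin with linear models and then turn to kernels.

### 4.1 The exact complexity of linear models

Equations (5) below are the main theorem of Dwivedi et al. (2023, Section 4.1). Identity (4) is the stronger form in which we prove it.

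**Theorem 1.** *Let $\mathbf X$, $\theta_\star$ and $\sigma>0$ be arbitrary. Let $\mathbf\Lambda_{\rm opt}$ have $\lambda_i=\sigma^2/w_i^2$ for $i\le m$ and $\lambda_i=0$ for $i>m$. Then $\mathbf\Lambda_{\rm opt}$ is admissible, and every admissible $\mathbf\Lambda$ satisfies*
$$
\mathcal D_{\rm KL}(\mathbb P_{\theta_\star}\|\,\mathbb Q_{\mathbf\Lambda})
=\frac12\sum_{i=1}^m\log\Big(1+\frac{\rho_iw_i^2}{\sigma^2}\Big)
+\mathcal D_{\rm KL}(\mathbb Q_{\mathbf\Lambda_{\rm opt}}\|\,\mathbb Q_{\mathbf\Lambda}).\tag{4}
$$
*Consequently, $\mathbb Q_{\mathbf\Lambda_{\rm opt}}$ is the unique optimal ridge code, and*
$$
\mathcal R_{\rm opt}=\frac1{2n}\sum_{i=1}^m\log\Big(1+\frac{\rho_iw_i^2}{\sigma^2}\Big),\qquad
\text{MDL-COMP}=\frac1{2n}\sum_{i=1}^m\log\Big(\rho_i+\frac{\sigma^2}{w_i^2}\Big).\tag{5}
$$

The proof is in Appendix B.1. Penalties on the null space of $\mathbf X$ do not affect the code, and we have fixed them as in the original theorem (see Appendix A.1).

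#### 4.1.1 In-sample error

The penalty that is best for coding is also best for fixed design prediction.

**Corollary 2.** *The risk $\frac1n\mathbb E\|\mathbf X\widehat\theta_{\mathbf\Lambda}-\mathbf X\theta_\star\|^2$ is minimized over $\mathcal M$ by $\mathbf\Lambda_{\rm opt}$, and its minimum is*
$$
\frac{\sigma^2}n\sum_{i=1}^m\frac{\rho_iw_i^2}{\sigma^2+\rho_iw_i^2}\ \le\ 2\sigma^2\mathcal R_{\rm opt}.\tag{6}
$$

The proof is in Appendix B.2. Dwivedi et al. (2023, Section 4.1.2) print the bound as $\frac{\sigma^2}{n}\mathcal R_{\rm opt}$, although their argument also gives (6). The printed constant is too small. For $n=d=1$ and $\mathbf X=\theta_\star=\sigma=1$, the minimum risk is $\frac12$, whereas $\mathcal R_{\rm opt}=\frac12\log2$.

#### 4.1.2 Non-Gaussian noise

Next we recover the minimax theorem of Dwivedi et al. (2023, Appendix A.4).

**Corollary 3.** *Let $\mathcal P$ be the set of laws of $\mathbf y=\mathbf X\theta_\star+\xi$ with $\mathbb E\xi=0$ and $\operatorname{Var}(\xi)\preceq\sigma^2\mathbf I_n$. Then $\mathbf\Lambda_{\rm opt}$ minimizes $\max_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\log(1/q_{\mathbf\Lambda}(\mathbf y))$ over admissible penalties.*

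The proof is in Appendix B.3.

### 4.2 A bound for kernel methods

Our last statement is the kernel theorem of Dwivedi et al. (2023, Section 4.2).

**Corollary 4.** *If $\rho_1,\dots,\rho_n$ are the eigenvalues of $\mathbf K$, then*
$$
\text{MDL-COMP}_{\mathbf K}\le\inf_{\lambda>0}\Big\{\frac{\lambda\|f^\star\|_{\mathbb H}^2}{2n\sigma^2}+\frac1{2n}\sum_{i=1}^n\log\Big(1+\frac{\rho_i}\lambda\Big)\Big\}.
$$

The proof, in Appendix B.4, needs no Mercer expansion. It passes through a pointwise regret bound that Kakade et al. (2005) obtained for Gaussian process regression.

## 5 Discussion

Theorem 1 holds because the ridge family is just rich enough to match the second moment of the data along each singular direction of the design.

### 5.1 Comparison with earlier arguments

The only published proof of (5) that we know is the original one (Dwivedi et al., 2023, Appendix C.1). A shorter one can be assembled from the work in Section 2.2. One identifies the code with the Bayesian marginal $\mathcal N(0,\sigma^2(\mathbf I_n+\mathbf X\mathbf\Lambda^{-1}\mathbf X^\top))$, applies the formula for the divergence between multivariate Gaussians, diagonalizes, and minimizes. All three arguments use the singular vectors of $\mathbf X$. Their remaining steps are as follows.

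| Step | Original proof | Via the Bayesian marginal | Appendix B.1 |
|---|---|---|---|
| Describe the code | Matrix identities for the ridge estimator, in two cases | Equality of LNML and the Bayes mixture, then its covariance | One scalar square |
| Compute the redundancy of a general code | Trace and determinant | Trace and determinant | Not needed |
| Find the optimum | Derivative and two boundary limits | Minimization of the explicit objective | Equal second moments and $\mathcal D_{\rm KL}\ge0$ |

We have not revisited the eigenvalue decay estimates or the random matrix asymptotics of Dwivedi et al., which are applications of the results above.

### 5.2 Future directions

The exchange of distributions works for any family of codes whose lengths are affine in a fixed list of statistics, provided some member reproduces the means of those statistics. Codes induced by $\ell_1$ penalties do not have this form with a finite list. It would be interesting to know whether they satisfy an approximate version of (4).

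## Appendix A Further discussion of Theorem 1

These remarks use the notation of Appendix B.1 and are not needed for the proof.

### A.1 Degenerate designs and parameters

By (7), a penalty is optimal exactly when $\lambda_i=\sigma^2/w_i^2$ for all $i\le r$. If $r=m$, then $\mathbf\Lambda_{\rm opt}$ is the only optimal penalty that vanishes on the null space of $\mathbf X$. If $r<m$, one may instead set $\lambda_i=0$ for all $i>r$, as Dwivedi et al. suggest when defining $\mathcal L$. The sum for MDL-COMP in (5) then stops at $r$, and $\mathcal R_{\rm opt}$ is unchanged.

If $w_i=0$ for some $i\le r$, no finite penalty is optimal. The infimum over finite penalties is still given by (5), because $s_i\to s_i^\star$ as $\lambda_i\to\infty$. In this case MDL-COMP is infinite, as the formula states.

### A.2 Under-specified models

Any mean vector can be written as $\mathbf X\theta_\star+e$ with $\mathbf X^\top e=0$. The ratio $p/q_{\mathbf\Lambda}$ depends only on $z_1,\dots,z_r$, and the law of these coordinates does not depend on $e$. Hence Theorem 1 continues to hold when redundancy is measured against the best linear code $\mathbb P_{\theta_\star}$, which is the convention of Dwivedi et al. for this setting. Note that $\mathbf X\theta_\star$ must be the projection of the mean. Truncating a longer parameter vector gives this projection when the omitted signal is orthogonal to the columns of $\mathbf X$.

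## Appendix B Proofs

### B.1 Proof of Theorem 1

The vectors $v_i=\mathbf Xu_i/\sqrt{\rho_i}$ for $i\le r$ are orthonormal. Extend them to an orthonormal basis of $\mathbb R^n$, and set $z_i=v_i^\top\mathbf y$. Under $\mathbb P=\mathbb P_{\theta_\star}$, the $z_i$ are independent $\mathcal N(\mu_i,\sigma^2)$, where $\mu_i=\sqrt{\rho_i}\,w_i$ for $i\le r$ and $\mu_i=0$ for $i>r$.

We claim that $\mathbf\Lambda$ is admissible exactly when $\lambda_1,\dots,\lambda_r>0$, and that in this case
$$
g_{\mathbf\Lambda}(\mathbf y)=\frac1{(2\pi\sigma^2)^{n/2}}\exp\Big(-\sum_{i=1}^n\frac{z_i^2}{2s_i}\Big),\qquad
s_i=\begin{cases}\sigma^2(1+\rho_i/\lambda_i),& i\le r,\\ \sigma^2,& i>r.\end{cases}\tag{7}
$$
Thus the $z_i$ are independent $\mathcal N(0,s_i)$ under $\mathbb Q_{\mathbf\Lambda}$. We first deduce the theorem from this claim.

The code $\mathbb Q_\star=\mathbb Q_{\mathbf\Lambda_{\rm opt}}$ has variances $s_i^\star=\sigma^2+\mu_i^2$. So each $z_i^2$ has the same mean under $\mathbb Q_\star$ as under $\mathbb P$. Since $\log(q_\star/q_{\mathbf\Lambda})$ is affine in $z_1^2,\dots,z_n^2$, it follows that
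$$
\mathbb E_{\mathbb P}\log\frac{q_\star}{q_{\mathbf\Lambda}}
=\mathbb E_{\mathbb Q_\star}\log\frac{q_\star}{q_{\mathbf\Lambda}}
=\mathcal D_{\rm KL}(\mathbb Q_\star\|\,\mathbb Q_{\mathbf\Lambda}).
$$
Writing $p$ for the density of $\mathbb P$, we also have
$$
\mathbb E_{\mathbb P}\log\frac p{q_\star}
=\frac12\sum_{i=1}^n\mathbb E_{\mathbb P}\Big[\log\frac{s_i^\star}{\sigma^2}+\frac{z_i^2}{s_i^\star}-\frac{(z_i-\mu_i)^2}{\sigma^2}\Big]
=\frac12\sum_{i=1}^m\log\Big(1+\frac{\rho_iw_i^2}{\sigma^2}\Big),
$$
because both quadratic terms have mean one and the logarithms vanish for $i>r$.

Adding the two displays gives (4). Its last term is non-negative and vanishes only when $\mathbb Q_{\mathbf\Lambda}=\mathbb Q_\star$. This proves optimality, uniqueness and the formula for $\mathcal R_{\rm opt}$. Adding $\frac1n\mathcal L(\mathbf\Lambda_{\rm opt})=\frac1{2n}\sum_{i\le m}\log(\sigma^2/w_i^2)$ gives the formula for MDL-COMP.

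**Proof of claim (7):** With $t=\mathbf U^\top\theta$, we have $\mathbf X\theta=\sum_{i\le r}\sqrt{\rho_i}\,t_iv_i$. The objective in (1) is therefore
$$
\sum_{i\le r}\big[(z_i-\sqrt{\rho_i}\,t_i)^2+\lambda_it_i^2\big]+\sum_{r<i\le n}z_i^2+\sum_{r<i\le d}\lambda_it_i^2 .
$$
The last sum has minimum zero. For finite $\lambda_i$, the $i$-th bracket equals
$$
\frac{\lambda_iz_i^2}{\rho_i+\lambda_i}+(\rho_i+\lambda_i)\Big(t_i-\frac{\sqrt{\rho_i}\,z_i}{\rho_i+\lambda_i}\Big)^2.\tag{8}
$$
If $\lambda_i>0$, its minimum is $\sigma^2z_i^2/s_i$. The same holds for $\lambda_i=\infty$, where $t_i=0$. This gives (7). If $\lambda_i=0$ for some $i\le r$, then $g_{\mathbf\Lambda}$ is positive and does not depend on $z_i$, so it is not integrable. ∎

### B.2 Proof of Corollary 2

By (8), we have $\mathbf X\widehat\theta_{\mathbf\Lambda}=\sum_{i\le r}b_iz_iv_i$ with $b_i=\rho_i/(\rho_i+\lambda_i)$. At $\mathbf\Lambda_{\rm opt}$, this coefficient is $b_i^\star=\mu_i^2/(\sigma^2+\mu_i^2)$. The error in coordinate $i\le r$ is
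$$
\mathbb E(b_iz_i-\mu_i)^2=b_i^2\sigma^2+(1-b_i)^2\mu_i^2=\sigma^2b_i^\star+(\sigma^2+\mu_i^2)(b_i-b_i^\star)^2,
$$
and the other coordinates contribute nothing. Hence $\mathbf\Lambda_{\rm opt}$ minimizes the risk, with value $\frac{\sigma^2}n\sum_{i\le r}b_i^\star$. Finally, $b_i^\star\le-\log(1-b_i^\star)=\log(1+\mu_i^2/\sigma^2)$, which together with (5) gives (6). ∎

### B.3 Proof of Corollary 3

By (7), the codelength $\log(1/q_{\mathbf\Lambda})$ is a constant plus a positive combination of the $z_i^2$. Every law in $\mathcal P$ has $\mathbb Ez_i^2\le\mu_i^2+\sigma^2$, with equality for $\mathbb P_{\theta_\star}\in\mathcal P$. So for every $\mathbf\Lambda$, the maximum is attained at $\mathbb P_{\theta_\star}$. It equals $\mathcal D_{\rm KL}(\mathbb P_{\theta_\star}\|\,\mathbb Q_{\mathbf\Lambda})$ plus the differential entropy of $\mathbb P_{\theta_\star}$, and by Theorem 1 this is smallest at $\mathbf\Lambda_{\rm opt}$. ∎

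### B.4 Proof of Corollary 4

Take $\mathbf X=\mathbf K^{1/2}$ and $\mathbf\Lambda=\lambda\mathbf I_n$. The substitution $\theta=\mathbf K^{1/2}\beta$ turns (3) into the minimum in (1), because a component of $\theta$ in the null space of $\mathbf K$ only increases the penalty. Thus $\widetilde{\mathbb Q}_\lambda$ has density $\widetilde q_\lambda=g_{\mathbf\Lambda}/C$, and integrating (7) gives $C=\prod_{i=1}^n(1+\rho_i/\lambda)^{1/2}$.

Let $\sum_i\beta_i\mathcal K(x_i,\cdot)$ be the orthogonal projection of $f^\star$ onto the span of the functions $\mathcal K(x_i,\cdot)$. By the reproducing property, $\mathbf K\beta=(f^\star(x_i))_{i=1}^n$ and $\beta^\top\mathbf K\beta\le\|f^\star\|_{\mathbb H}^2$. Let $p$ now denote the density of $\mathbb P_{f^\star}$. Using this $\beta$ as a candidate in (3), we obtain for every $\mathbf y$ that
$$
\log\frac{p(\mathbf y)}{\widetilde q_\lambda(\mathbf y)}\le\frac{\lambda\|f^\star\|_{\mathbb H}^2}{2\sigma^2}+\frac12\sum_{i=1}^n\log\Big(1+\frac{\rho_i}\lambda\Big).
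$$
Take expectations, divide by $n$, and take the infimum over $\lambda$. ∎
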